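# Convexification of Orthant Ordering Stops at Dimension Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider first order dominance of integrable random vectors, defined by joint distribution functions or by joint survival functions, and the second order relation generated by all concave utilities consistent with it. In dimension two we prove that the second order set is the convex hull of the first order set on finite spaces with equally likely points, and its closed convex hull on nonatomic spaces. The finite case has a linear description of polynomial size. Both theorems fail in every dimension $n\ge3$. For such $n$, on a nonatomic space, and for nonnegative reference vectors with at most $L$ positive values per coordinate, the worst-case scaling factor between the two convex sets is exactly $L$ for survival functions and of order $nL$ for distribution functions.

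*Keywords:* Stochastic Dominance, Orthant Orders, Convexity, Total Unimodularity.

## 1 Orthant Ordering Relations

First order dominance of random variables compares their distribution functions or, equivalently, their survival functions. For random vectors in $\mathbb R^n$ the two comparisons differ. They give the *lower orthant* and *upper orthant* relations

$$
\begin{aligned}
X\succeq^{lo}Y&\iff \mathbb P[X\le\eta]\le\mathbb P[Y\le\eta]\quad\text{for all }\eta\in\mathbb R^n,\\
X\succeq^{up}Y&\iff \mathbb P[X\ge\eta]\ge\mathbb P[Y\ge\eta]\quad\text{for all }\eta\in\mathbb R^n.
\end{aligned}
$$

The first is standard in welfare economics [3]. The second is a continuum of joint chance constraints. See [11] for both.

Dentcheva and Ruszczyński [4] proved for $n=1$ that second order dominance convexifies first order dominance. They obtain the convex hull on finite spaces with equally likely points, and the closed convex hull on nonatomic spaces; compare Ryff [13]. Their argument rests on couplings and on Birkhoff's theorem. These tools remain available for the stronger multivariate order generated by all nondecreasing functions, whose use in optimization is studied in [2]. For $n\ge 2$ the orthant relations have no such coupling description; see [17] for the general obstruction.

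We determine how far the two theorems of [4] extend to the orthant relations. Both hold for $n=2$ (Theorems 1 and 2). The linear program that replaces the Birkhoff polytope has fractional vertices, and a planarity argument shows that it nevertheless gives the exact hull. For $n\ge3$ both theorems fail, and we measure the failure for nonnegative, finitely valued reference vectors on nonatomic spaces (Theorems 3 and 4). There, no transitive relation describes the hull even within a constant factor (Corollary 1).

The closest earlier results that we know concern two other bivariate settings. Gravel and Moyes [8] and Faure and Gravel [7] characterize dominance by transfers when only one of two attributes can be averaged. For a zero-one reference vector, linear optimization over our finite upper orthant set is a version of the recoverable selection problem, solved in polynomial time in [9].

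Throughout, $(\Omega,\mathcal F,\mathbb P)$ is fixed and $\mathcal L_1^n$ is the space of integrable $n$-dimensional random vectors on it. We write $|x|=\sum_i|x_i|$ and $\|X\|=\mathbb E|X|$. Vector inequalities, $\wedge$ and $\vee$ are coordinatewise. The unit vectors are $e_i$, their sum is $\mathbf 1$, and $\delta_x$ is the unit mass at $x$. The symbol $\succeq$ stands for either orthant relation, and we also apply it to measures of equal mass.

## 2 Sets Defined by Orthant Constraints

Let $\mathcal U$ consist of all concave $u:\mathbb R^n\to\mathbb R$ such that $\int u\,d\mu\ge\int u\,d\nu$ whenever $\mu\succeq\nu$ are finitely supported probability measures. Such functions are nondecreasing. For $Y\in\mathcal L_1^n$ put

$$
\begin{aligned}
A_{(1)}(Y)&=\{X\in\mathcal L_1^n: X\succeq Y\},\\
A_{(2)}(Y)&=\{X\in\mathcal L_1^n:\mathbb Eu(X)\ge\mathbb Eu(Y)\ \text{ for all }u\in\mathcal U\}.
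\end{aligned}
$$

The expectations may equal $-\infty$. Superscripts $lo$ and $up$ specify the relation when needed.

For $n=1$, the set $A_{(2)}(Y)$ is given by the usual second order dominance. For $n=2$, the class $\mathcal U^{up}$ consists of the nondecreasing concave functions that are *supermodular*:

$$u(x\vee y)+u(x\wedge y)\ge u(x)+u(y).$$

Necessity follows by comparing two-point distributions. For sufficiency, take first and mixed differences on a finite grid: they express $u$ as a constant plus a nonnegative combination of indicators of upper orthants. Similarly, $\mathcal U^{lo}$ consists of the nondecreasing concave *submodular* functions, for which the inequality is reversed.

**Lemma 1** *In every dimension, $\overline{\operatorname{conv}}\,A_{(1)}(Y)\subseteq A_{(2)}(Y)$.*

**Proof.** Let $X\succeq Y$ and $u\in\mathcal U$. The relation is preserved when a nondecreasing function is applied to each coordinate. Rounding therefore gives $\mathbb Eu(X)\ge\mathbb Eu(Y)$ for bounded vectors. In general, truncate the coordinates to $[-k,m]$, let $m\to\infty$ and then $k\to\infty$, and use monotone convergence. This is legitimate because $u$ has an affine majorant $\ell$. Finally, $X\mapsto\mathbb Eu(X)$ is concave, and it is upper semicontinuous by Fatou's lemma applied to $\ell-u$. $\square$

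**Lemma 2** *Let $X\in\mathcal L_1^n$. Suppose that for every finitely valued random vector $C\ge0$,*

$$\inf_{Z\in A_{(1)}(Y)}\mathbb E\langle C,Z\rangle\le\mathbb E\langle C,X\rangle.\tag{1}$$

*Then $X\in\overline{\operatorname{conv}}\,A_{(1)}(Y)$.*

**Proof.** By separation, it suffices to obtain (1) for all bounded $C$. Adding a nonnegative vector preserves membership in $A_{(1)}(Y)$, so the infimum is $-\infty$ unless $C\ge0$. If $C\ge0$, choose a finitely valued $C'$ with $C\le C'\le C+\epsilon\mathbf 1$. Each coordinate of $Z\in A_{(1)}(Y)$ dominates the corresponding coordinate of $Y$ in the first order. Hence $\mathbb E\langle C,Z\rangle\le\mathbb E\langle C',Z\rangle+\epsilon\|Y\|$. Apply (1) to $C'$ and let $\epsilon\downarrow0$. $\square$

If the space is nonatomic and $C$ is finitely valued, every joint distribution whose first marginal is the law of $C$ is the law of $(C,Z)$ for some $Z$ on $\Omega$. One constructs $Z$ separately on each level set of $C$. Thus auxiliary randomization is allowed when verifying (1).

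The class $\mathcal U$ cannot be replaced by all nondecreasing concave functions.

**Example 1** On two equally likely points let $Y$ take the values $(0,1),(1,0)$, and let $X$ take the values $(0,0),(1,1)$. Then $X\succeq^{up}Y$, although $\min(x_1+x_2,1)$ has a larger mean under $Y$. Also $Y\succeq^{lo}X$, although $\min(x_1,x_2)$ has a larger mean under $X$.

## 3 Convexification in the Plane

In this section $n=2$. Let $G=\{a_1<\dots<a_r\}\times\{b_1<\dots<b_s\}$ with $r,s\ge2$. To each *cell* $q=[a_i,a_{i+1}]\times[b_j,b_{j+1}]$ we attach the elementary transfer of [6, 15],

$$\Delta_q=\delta_{(a_i,b_j)}+\delta_{(a_{i+1},b_{j+1})}-\delta_{(a_i,b_{j+1})}-\delta_{(a_{i+1},b_j)}.$$

These signed measures are linearly independent, have zero marginals, and give nonnegative mass to every upper and every lower orthant. Put $\varepsilon=1$ for $\succeq^{up}$ and $\varepsilon=-1$ for $\succeq^{lo}$.

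Take costs $c_1,\dots,c_N\in\mathbb R^2$, weights $p_k>0$, and a measure $\nu\ge0$ on $G$ of mass $\sum_kp_k$. Consider the following linear program in measures $\pi_k$ on $G$ and numbers $\theta_q$:

$$\min\ \sum_{k}\sum_{z\in G}\langle c_k,z\rangle\,\pi_k(z)\tag{2}$$

$$\text{subject to}\quad\sum_k\pi_k=\nu+\varepsilon\sum_q\theta_q\Delta_q,\qquad\pi_k(G)=p_k,\qquad\pi\ge0,\ \theta\ge0.\tag{3}$$

The feasible set is a nonempty polytope. At each of its points, $\sum_k\pi_k$ has the marginals of $\nu$ and $\sum_k\pi_k\succeq\nu$. The dual program maximizes $\sum_kp_k\alpha_k+\int f\,d\nu$ subject to

$$\alpha_k+f(z)\le\langle c_k,z\rangle\quad\text{for all }k,z,\qquad\varepsilon\int f\,d\Delta_q\ge0\quad\text{for all }q.\tag{4}$$

The last condition says that $\varepsilon f$ is supermodular on $G$.

The next lemma uses a known feature of conjugacy in two variables; compare [12, Chapter 8].

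**Lemma 3** *Let $(\alpha,f)$ satisfy (4), and let $B$ be a product of two compact intervals containing all $c_k$. Define*

$$u(x)=\min_{c\in B}\max_{z\in G}\big[f(z)+\langle c,x-z\rangle\big],\qquad x\in\mathbb R^2.$$

*Then $u$ is concave, $\varepsilon u$ is supermodular, $u\ge f$ on $G$, and $\alpha_k+u(x)\le\langle c_k,x\rangle$ for all $k$ and $x$.*

**Proof.** The function $u$ is a minimum of affine functions. Taking $z=x$ gives $u\ge f$ on $G$, and taking $c=c_k$ gives the last inequality.

The reflection $S(x_1,x_2)=(x_1,-x_2)$ exchanges supermodular and submodular functions of two variables, so we may assume $\varepsilon=1$. We use Topkis's theorem [16, Theorem 2.7.6]: maximizing a supermodular function on a product of two lattices over one factor gives a supermodular function of the other.

Since $f(z)+\langle c,z\rangle$ is supermodular in $(z,c)$, and reversing all coordinates preserves supermodularity, the function $\varphi(c)=\max_z[f(z)-\langle c,z\rangle]$ is supermodular. Now

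$$u(Sx)=\min_{d\in-SB}\big[\varphi(-Sd)-\langle d,x\rangle\big].$$

The bracket is submodular in $(d,x)$. By the same theorem $u\circ S$ is submodular, and so $u$ is supermodular. $\square$

We record a consequence. Suppose that $C=c_k\in[0,\beta]^2$ on the $k$th event of a partition with probabilities $p_k$, and that $\nu$ is the law of a random vector $\tilde Y$. Apply Lemma 3 to an optimal dual solution, with $B=[0,\beta]^2$. The resulting $u$ belongs to $\mathcal U$ and is $\beta$-Lipschitz. Therefore, for every $X\in A_{(2)}(Y)$, the optimal value of (2)–(3) satisfies

$$\operatorname{val}\le\mathbb E\langle C,X\rangle-\mathbb Eu(X)+\mathbb Eu(\tilde Y)\le\mathbb E\langle C,X\rangle+\beta\|\tilde Y-Y\|.\tag{5}$$

On a finite space we need a solution in which every $\pi_k$ is concentrated at one point. An arbitrary vertex will not do.

**Example 2** Let $G=\{0,1\}^2$, $p_1=p_2=1$ and $\nu=\delta_{(0,1)}+\delta_{(1,0)}$, with $\varepsilon=1$. Then

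$$\pi_1=\tfrac12(\delta_{(0,0)}+\delta_{(1,1)}),\qquad\pi_2=\tfrac12\nu,\qquad\theta=\tfrac12$$

is the only solution of (3) with its support. It is thus a fractional vertex.

The substitute for Birkhoff's theorem comes from plane graphs. For a face $q$ bounded by a four-cycle $z_1z_2z_3z_4$, write $\Delta_q=\delta_{z_1}-\delta_{z_2}+\delta_{z_3}-\delta_{z_4}$; the overall sign is immaterial. These alternating sums are Alexander's crossing relations [1] at parameter value one, and that analogy suggested the following lemma.

**Lemma 4** *Consider a connected plane graph with vertex set $V$ and edge set $E$. Let $E_0\subseteq E$, and let $\mathcal Q$ be a set of faces bounded by four-cycles. If $v\in\mathbb Z^V$ is a real linear combination of the vectors $\delta_z-\delta_{z'}$, $zz'\in E_0$, and $\Delta_q$, $q\in\mathcal Q$, then it is an integer linear combination of them.*

**Proof.** Orient the edges and let $\partial:\mathbb R^E\to\mathbb R^V$ be the incidence map. For each face $\Phi$, including the unbounded one, let $g_\Phi\in\mathbb Z^E$ represent its boundary walk, traversed with $\Phi$ on the left. These vectors span $\ker\partial$. For $q\in\mathcal Q$, split $g_q=g_q'+g_q''$ into the two pairs of opposite sides. Then $\partial g_q'=-\partial g_q''=\pm\Delta_q$.

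Form the matrix with columns $g_\Phi$ for $\Phi\notin\mathcal Q$ and $g_q',g_q''$ for $q\in\mathcal Q$. Every edge is traversed once in each direction. Hence every nonzero row has one entry $1$, one entry $-1$, and no other nonzero entries. Such a matrix is totally unimodular, and it remains so when the unit columns of $E_0$ are appended [14, Chapter 19]. Call the result $T$. Its range contains $\ker\partial$, and the nonzero columns of $\partial T$ are, up to sign, the vectors in the statement.

The entries of $v$ sum to zero, so by connectedness $v=\partial y$ for some $y\in\mathbb Z^E$. By assumption $v=\partial Tx$ for a real $x$. Thus $y-Tx\in\ker\partial$, and $y$ lies in the range of $T$. Total unimodularity gives an integer $x'$ with $Tx'=y$. Then $v=\partial Tx'$. $\square$

**Lemma 5** *If all $p_k=1$ and $\nu$ has integer masses, then for arbitrary $c_k\in\mathbb R^2$ problem (2)–(3) has an optimal solution in which every $\pi_k$ is a unit mass.*

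**Proof.** Reflecting the grid and the costs, we may assume $\varepsilon=1$. When grid points are identified with their indices, the feasible polytope is rational and does not depend on the numbers $a_i,b_j,c_{k1},c_{k2}$. The optimal value is continuous in these numbers. So is the minimum over the finite, nonempty set of feasible points consisting of unit masses. By density, we may assume that all these numbers are algebraically independent over $\mathbb Q$.

Let $(\pi,\theta)$ be an optimal vertex; it is rational. Let $(\alpha,f)$ be dual optimal. On the rectangle $R=\operatorname{conv}G$, the concave envelope of $f$ is the minimum of finitely many affine functions. If $B$ contains their gradients and all $c_k$, the function $u$ of Lemma 3 equals this envelope on $R$. By that lemma, $(\alpha,u|_G)$ is also dual optimal.

The maximal regions of $R$ on which $u$ is affine form a subdivision into convex polygons with vertices in $G$. Put

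$$F_k=\{x\in R:\alpha_k+u(x)=\langle c_k,x\rangle\},\qquad\mathcal Q=\{q:\theta_q>0\}.$$

By complementary slackness, $\pi_k$ is supported in $F_k$, and $\int u\,d\Delta_q=0$ for $q\in\mathcal Q$. Each $F_k$ is the contact set of an affine majorant of $u$. It is therefore a vertex, an edge or a polygon of the subdivision.

We claim that each cell $q\in\mathcal Q$ lies in a single polygon. Mixed differences of $u$ over rectangles are nonnegative and additive, so they vanish on all subrectangles of $q$. Hence $u(x)=u_1(x_1)+u_2(x_2)$ on $q$. An interior kink of $u_1$ would produce an edge of the subdivision on a vertical line that misses $G$. This is impossible, since edges end in $G$. The same applies to $u_2$. Thus $u$ is affine on $q$, as claimed.

Draw the edges of the subdivision, cut at all grid points on them, and the sides of the cells in $\mathcal Q$. By the claim, these segments do not cross, and none enters the interior of a cell in $\mathcal Q$. Add one diagonal to each such cell, complete the drawing to a triangulation with vertex set $G$, and delete those diagonals. We obtain a connected plane graph in which the cells of $\mathcal Q$ are faces. The points of $F_k\cap G$ are connected by edges lying in $F_k$. Indeed, this holds in the triangulation, and a deleted diagonal in $F_k$ can be replaced by two sides of its cell.

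Let $E_0$ consist of the edges contained in some $F_k$, and choose $z_k\in F_k\cap G$. Lemma 4 applies to the integer vector

$$\nu-\sum_k\delta_{z_k}=\sum_k(\pi_k-\delta_{z_k})-\sum_{q\in\mathcal Q}\theta_q\Delta_q.$$

It yields integers $\theta_q'$ and integer *signed* measures $\pi_k'$ on $F_k\cap G$, each of total mass one, such that $\sum_k\pi_k'=\nu+\sum_{q\in\mathcal Q}\theta_q'\Delta_q$. Their cost is

$$\sum_k\int\langle c_k,z\rangle\,d\pi_k'=\sum_k\int(\alpha_k+u)\,d\pi_k'=\sum_k\alpha_k+\int u\,d\nu,$$

which is the cost of $\pi$. Consequently,

$$\sum_{k,i}c_{k1}a_i\sum_j(\pi_k-\pi_k')(a_i,b_j)+\sum_{k,j}c_{k2}b_j\sum_i(\pi_k-\pi_k')(a_i,b_j)=0.$$

The inner sums are rational, so algebraic independence forces all of them to vanish. Both marginals of the probability measure $\pi_k$ therefore have integer masses, and $\pi_k$ is a unit mass. $\square$

**Theorem 1** *Let $\Omega=\{1,\dots,N\}$ have equally likely points, and let $Y\in\mathcal L_1^2$. For either orthant relation,*

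$$\operatorname{conv}A_{(1)}(Y)=A_{(2)}(Y).$$

*Moreover, let $G$ contain the values of $Y$, and put $p_k=1$ and $\nu=\sum_k\delta_{Y(k)}$. Then $X$ belongs to this set if and only if (3) has a solution with*

$$X(k)\ge\sum_{z\in G}z\,\pi_k(z),\qquad k=1,\dots,N.\tag{6}$$

**Proof.** Let $D$ be the finite set of $G$-valued $Z$ for which $\pi_k=\delta_{Z(k)}$ satisfies (3) with some $\theta$. Then $D\subseteq A_{(1)}(Y)$.

Let $X\in A_{(2)}(Y)$ and $C\ge0$. Apply Lemma 5, divide all masses by $N$, and use (5) with $\tilde Y=Y$. This gives $\min_{Z\in D}\mathbb E\langle C,Z\rangle\le\mathbb E\langle C,X\rangle$. By separation, $X$ belongs to the polyhedron $\operatorname{conv}D+\mathbb R_+^{2N}$. This polyhedron is contained in $\operatorname{conv}A_{(1)}(Y)$, and its points admit solutions of (3) and (6). With Lemma 1, the identity follows.

Conversely, (3), (6) and Jensen's inequality give, for $u\in\mathcal U$,

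$$\sum_ku(X(k))\ge\sum_k\int u\,d\pi_k\ge\int u\,d\nu.$$

Thus $X\in A_{(2)}(Y)$. $\square$

With the smallest grid, this description has $O(N^3)$ variables and constraints. For rational data, the infimum of a linear function over the nonconvex set $A_{(1)}(Y)$ can therefore be computed in polynomial time.

**Theorem 2** *Let the probability space be nonatomic, and let $Y\in\mathcal L_1^2$. For either orthant relation,*

$$\overline{\operatorname{conv}}\,A_{(1)}(Y)=A_{(2)}(Y).$$

**Proof.** Fix $X\in A_{(2)}(Y)$ and a finitely valued $C$ with values in $[0,\beta]^2$. Choose finitely valued $Y^m\to Y$ in $\mathcal L_1^2$. Solve (2)–(3) with the values and probabilities of $C$ and with $\nu$ equal to the law of $Y^m$. Realize the solution as the law of $(C,Z^m)$. Then $Z^m\succeq Y^m$, the two vectors have the same marginals, and by (5)

$$\mathbb E\langle C,Z^m\rangle\le\mathbb E\langle C,X\rangle+\beta\|Y^m-Y\|.$$

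The equality of marginals makes the sequence $Z^m$ uniformly integrable. Along a subsequence, $(C,Z^m)$ converges in distribution to a pair $(C,Z)$, which we realize on $\Omega$. It follows that $Z\in\mathcal L_1^2$ and $\mathbb E\langle C,Z\rangle\le\mathbb E\langle C,X\rangle$.

The orthant inequalities pass to the limit at all $\eta$ whose coordinates avoid the countably many atoms of the marginals of $Y$. They extend to every $\eta$ by one-sided continuity. Hence $Z\succeq Y$, and Lemmas 1 and 2 finish the proof. $\square$

## 4 Limits of Convexification

From now on the space is nonatomic, unless stated otherwise. For a finitely valued $Y\ge0$ define

$$\gamma(Y)=\inf\{\lambda\ge1:\lambda A_{(2)}(Y)\subseteq\overline{\operatorname{conv}}\,A_{(1)}(Y)\}.$$

All elements of $A_{(2)}(Y)$ are nonnegative, because $\min(x_i,0)$ belongs to $\mathcal U$. Let $\Gamma(n,L)$ be the supremum of $\gamma(Y)$ over all $n$-dimensional $Y\ge0$ whose coordinates take at most $L$ positive values each. By [4] and Theorem 2, $\Gamma(1,L)=\Gamma(2,L)=1$.

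We begin with a simple randomized rounding.

**Lemma 6** *For $n\ge2$ and $L\ge1$, we have $\Gamma^{up}(n,L)\le L$ and $\Gamma^{lo}(n,L)\le(n-1)L$.*

**Proof.** Let $X\in A_{(2)}(Y)$, and let $C\ge0$ be finitely valued. Let $G_i$ consist of zero and the values of $Y_i$. Take a random vector $\xi$ independent of $(C,X)$ as follows.

- For $\succeq^{up}$, let $\xi_1=\dots=\xi_n$ be uniform on $(0,1)$, and put $\beta=1$.
- For $\succeq^{lo}$, let $\xi$ be uniform on the simplex $\{\xi\ge0:|\xi|=1\}$, and put $\beta=n-1$.

In both cases $\mathbb P[\xi_i\le t]\le\beta t$ for $t\ge0$. Define $Z_i=\max\{g\in G_i:g\xi_i\le X_i\}$. If $G_i=\{0=g_0<\dots<g_l\}$, then

$$\mathbb E[Z_i\mid C,X]\le\sum_{j=1}^l(g_j-g_{j-1})\frac{\beta X_i}{g_j}\le\beta LX_i.$$

By Lemma 2 and the remark after it, it remains to show $Z\succeq Y$. It suffices to consider $\eta\in\prod_iG_i$.

For the upper relation, let $I=\{i:\eta_i>0\}$ and $u(x)=\min(1,\min_{i\in I}x_i/\eta_i)$. This function is concave and its upper level sets are orthants, possibly with infinite thresholds. Hence $u\in\mathcal U^{up}$, and

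$$\mathbb P[Z\ge\eta]=\mathbb Eu(X)\ge\mathbb Eu(Y)\ge\mathbb P[Y\ge\eta].$$

For the lower relation, let $I$ consist of those $i$ for which $\eta_i$ has a successor $\eta_i'$ in $G_i$. Put

$$h(x)=\Big(1-\sum_{i\in I}x_i/\eta_i'\Big)_+^{n-1}.$$

This function is convex. It equals the normalized area of the part of the hyperplane $\sum_i\xi_i=1$ on which $\xi_i\ge x_i/\eta_i'$ for $i\in I$ and $\xi_i\ge0$ otherwise; compare [10]. Thus $h$ is an integral of indicators of lower orthants, and $-h\in\mathcal U^{lo}$. Therefore

$$\mathbb P[Z\le\eta]=\mathbb Eh(X)\le\mathbb Eh(Y)\le\mathbb P[Y\le\eta].\qquad\square$$

For the upper relation, this bound is optimal as soon as there are three coordinates.

**Theorem 3** *For all $n\ge3$ and $L\ge1$,*

$$\Gamma^{up}(n,L)=L.$$

**Proof.** We construct an example for $n=3$; further coordinates can be set to zero. Fix an integer $t\ge2$ and let $v_j=(t^j,t^{-j},1)$ for $j=1,\dots,L$. Divide $\Omega$ into $L$ equally likely blocks, each made of $t^L$ equally likely events. In block $j$, let $Y=t^jv_j$ on a fraction $t^{-j}$ of these events and $Y=0$ on the others.

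Let $W=v_j$ on block $j$. It is the average of the rearrangements of $Y$ obtained by permuting events within blocks, so $W\in\operatorname{conv}A_{(1)}(Y)$.

Let $X$ take the $L$ values

$$v_1\wedge v_2,\ \dots,\ v_{L-1}\wedge v_L,\quad v_1\vee v_L,$$

one on each block. If an upper orthant contains exactly $k\ge1$ of the points $v_j$, their indices are consecutive. The orthant then contains $k-1$ of the listed minima, as well as $v_1\vee v_L$. Hence $X\succeq^{up}W$, and Lemma 1, applied twice, gives $X\in A_{(2)}(Y)$.

The function $\phi(x)=\min(x_3,\sqrt{x_1x_2})$ is continuous, concave, nondecreasing and positively homogeneous on $\mathbb R^3_+$. Every $Z\in A_{(1)}(Y)$ is nonnegative and satisfies

$$\mathbb P[\phi(Z)\ge t^j]\ge\mathbb P[Z\ge t^jv_j]\ge t^{-j}/L.$$

Consequently,

$$\mathbb E\phi(Z)\ge\sum_{j=1}^L(t^j-t^{j-1})\frac{t^{-j}}L=1-\frac1t.$$

By concavity and continuity, this inequality holds on $\overline{\operatorname{conv}}\,A_{(1)}(Y)$. On the other hand, $\mathbb E\phi(X)=(1+(L-1)t^{-1/2})/L$. If $\lambda X$ lies in the closed convex hull, then

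$$\lambda\ge\frac{L(1-1/t)}{1+(L-1)t^{-1/2}}.$$

Let $t\to\infty$ and use Lemma 6. $\square$

For the lower relation there is a further loss that grows with the dimension. It comes from the next inequality. Concavity alone gives it with $\kappa=1$, and consistency with $\succeq^{lo}$ improves the constant.

**Lemma 7** *Suppose that $d=\kappa=1$, or that $d\ge2$ and $0<\kappa<d-1$. There are $K\ge0$ and $m\ge1$ such that, for every $u\in\mathcal U^{lo}$ on $\mathbb R^d$ and every $M\ge m$, the function $U(s)=\frac1d\sum_iu(se_i)$ satisfies*

$$\kappa\big(U(M)-U(0)\big)\le M\big(U(1)-U(0)\big)+K\big(u(M\mathbf 1)-U(M)\big).\tag{7}$$

*For $d=1$ one may take $K=0$ and $m=1$.*

**Proof.** The case $d=1$ is concavity. Let $d\ge2$, and choose an integer $m$ with $(d-1)m/(m+d)\ge\kappa$. Put $J=\{x\in\mathbb Z_+^d:|x|=m\}$. For $l=1,\dots,d$ define

$$\sigma_l=\sum_{i\ne l}\sum_{s=0}^{m-1}(\delta_{se_i}-\delta_{se_i+e_l})+(m+d)(\delta_{e_l}-\delta_0)+dm\sum_{x\in J}(\delta_{m\mathbf 1}-\delta_x).$$

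This signed measure has total mass zero. We check that $\sigma_l\{x\le\eta\}\le0$, for which it suffices to take $\eta\in\{0,\dots,m\}^d$. The third term always contributes a nonpositive amount. If $\eta_l\ge1$, the first two contribute zero. If $\eta_l=0$, they contribute

$$\sum_{i\ne l}\min(\eta_i+1,m)-(m+d)\le\min(|\eta|-m-1,\ dm).$$

This is negative when $|\eta|\le m$. When $|\eta|>m$, the orthant contains a point of $J$ but not $m\mathbf 1$, so the third term contributes at most $-dm$.

It follows that $\int u\,d\sigma_l\ge0$. Concavity gives $u(x)\ge\sum_i(x_i/|x|)\,u(|x|e_i)$ for nonzero $x\ge0$. Apply this to the points $se_i+e_l$ and to the points of $J$, and average over $l$. The sum over $s$ telescopes, and with $K'=dm\operatorname{card}J$ we obtain

$$(d-1)\big(U(m)-U(0)\big)\le(m+d)\big(U(1)-U(0)\big)+K'\big(u(m\mathbf 1)-U(m)\big).$$

Apply this inequality to the function $x\mapsto u(Mx/m)$, and use $U(M/m)-U(0)\le\frac Mm(U(1)-U(0))$. Multiplying by $m/(m+d)$ gives (7), since $U(M)\ge U(0)$. $\square$

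**Theorem 4** *For all $n\ge3$ and $L\ge1$,*

$$\max\{n-1,\ L,\ (n-3)L\}\le\Gamma^{lo}(n,L)\le(n-1)L.$$

*In particular, $\Gamma^{lo}(n,1)=n-1$.*

**Proof.** The upper bound is Lemma 6. Put $d=n-2$ and write $z=(z',z'')\in\mathbb R^2\times\mathbb R^d$. Take $\kappa,K,m$ as in Lemma 7, an integer $t\ge\max(2,m,\kappa)$, and $T=t^{L+1}$. Define points of the plane by

$$v_j=(T^j,T^{-j})\quad(1\le j\le L),\qquad w_0=0,\qquad w_j=v_j\vee v_{j+1}\quad(1\le j<L).$$

Let $\rho_s$ be the uniform distribution on $se_1,\dots,se_d$. Consider the measures

$$
\begin{aligned}
\mu&=\sum_{j=0}^{L-1}\delta_{w_j}\otimes\rho_1+\sum_{j=1}^L\delta_{v_j}\otimes\big(\delta_0+Kt^{-j}\delta_{t^j\mathbf 1}\big),\\
\nu&=\sum_{j=0}^{L-1}\delta_{w_j}\otimes\delta_0+\sum_{j=1}^L\delta_{v_j}\otimes\big((1-\kappa t^{-j})\delta_0+(\kappa+K)t^{-j}\rho_{t^j}\big).
\end{aligned}
$$

They have the same mass, which we denote by $1/p$. Let $X$ and $Y$ have laws $p\mu$ and $p\nu$. Each coordinate of $Y$ takes at most $L$ positive values.

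We first show that $X\in A_{(2)}(Y)$. The difference $\mu-\nu$ is the sum of

$$\Big(\sum_{j=0}^{L-1}\delta_{w_j}-\sum_{j=1}^L\delta_{v_j}\Big)\otimes(\rho_1-\delta_0)\tag{8}$$

and of the measures

$$\delta_{v_j}\otimes\Big[\rho_1-\delta_0-\kappa t^{-j}(\rho_{t^j}-\delta_0)+Kt^{-j}(\delta_{t^j\mathbf 1}-\rho_{t^j})\Big],\qquad1\le j\le L.\tag{9}$$

A lower orthant containing exactly $k\ge1$ of the $v_j$ contains $w_0$ and $k-1$ other points $w_j$. The first factor of (8) is thus nonnegative on lower orthants, while the second is nonpositive. Hence every $u\in\mathcal U^{lo}$ has a nonnegative integral against (8). It also has a nonnegative integral against (9), by (7) applied to $u(v_j,\cdot)$ with $M=t^j$. This proves $X\in A_{(2)}(Y)$.

Next we derive a linear inequality valid for all $Z\in A_{(1)}(Y)$. The open orthant $O_j=\{z'<Tv_j,\ z''<t^j\mathbf 1\}$ satisfies

$$\mathbb P[Z\in O_j]\le\mathbb P[Y\in O_j]=p(2-\kappa t^{-j}).$$

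The events $B_0=\{X'=0\}$ and $B_j=\{X=(v_j,0)\}$, $1\le j\le L$, are disjoint and have probability $p$ each. Therefore $Z\notin O_j$ on a part of $B_0\cup B_j$ of probability at least $p\kappa t^{-j}$.

Put $\ell_j(z')=T^{-j-1}z_1+T^{j-1}z_2$. A nonnegative $z\notin O_j$ has $\ell_j(z')\ge1$ or $|z''|\ge t^j$. By Markov's inequality,

$$p\kappa t^{-j}\le\mathbb P\big[B_0\cap\{|Z''|\ge t^j\}\big]+t^{-j}\,\mathbb E\big[|Z''|;B_j\big]+\mathbb E\big[\ell_j(Z');B_0\cup B_j\big].$$

Multiplying by $t^j-t^{j-1}$ and summing over $j$, we get

$$p\kappa L\Big(1-\frac1t\Big)\le\sum_{j=0}^L\mathbb E\big[|Z''|;B_j\big]+\sum_{j=1}^Lt^j\,\mathbb E\big[\ell_j(Z');B_0\cup B_j\big].\tag{10}$$

On nonnegative vectors the right side is linear and continuous. Thus (10) holds on $\overline{\operatorname{conv}}\,A_{(1)}(Y)$. At $Z=X$ the right side equals $p+2pT^{-1}\sum_jt^j$, which is at most $p(1+4/t)$. Hence

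$$\gamma(Y)\ge\kappa L\,\frac{1-1/t}{1+4/t}.$$

Let $t\to\infty$. For $n=3$ this gives the bound $L$. For $n\ge4$, letting $\kappa\uparrow d-1$ gives $(n-3)L$.

For the bound $n-1$, take $L=1$ and $d=n$, and omit the two planar coordinates from the construction. The term (8) disappears, so $X\in A_{(2)}(Y)$ by (7). With $B_0=\{|X|=1\}$ and $B_1=\{X=0\}$, inequality (10) holds without its last sum. It gives $\gamma(Y)\ge\kappa(1-1/t)$, and we let $t\to\infty$ and $\kappa\uparrow n-1$. $\square$

The examples also show that a different definition of second order dominance would not help.

**Corollary 1** *Let $n\ge3$ and $\lambda\ge1$, and consider either orthant relation on a nonatomic space. There is no transitive relation $\trianglerighteq$ on $\mathcal L_1^n$ such that*

$$\operatorname{conv}A_{(1)}(Y)\subseteq\{X:X\trianglerighteq Y\}\subseteq\lambda^{-1}\,\overline{\operatorname{conv}}\,A_{(1)}(Y)$$

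*for all finitely valued $Y\ge0$.*

**Proof.** It suffices to find nonnegative, finitely valued vectors with

$$W\in\operatorname{conv}A_{(1)}(Y),\qquad X\in A_{(1)}(W),\qquad\lambda X\notin\overline{\operatorname{conv}}\,A_{(1)}(Y).\tag{11}$$

We may take $n=3$ and append zero coordinates. Choose $L>\lambda$ and $t$ large. For the upper relation, use the vectors in the proof of Theorem 3.

For the lower relation, use the proof of Theorem 4 with $d=\kappa=1$ and $K=0$. Realize $X$ and $Y$ on a partition into $2Lt^L$ equally likely events, and put $W=\mathbb E[Y\mid Y']$. Then $W$ is a finite average of rearrangements of $Y$. The laws of $X$ and $W$ differ by $p$ times (8), so $X\succeq^{lo}W$. $\square$

Both constructions of (11) use finitely many equally likely events, and the inequalities that exclude $\lambda X$ hold on any probability space carrying them. Hence Theorem 1, like Theorem 2, fails in every dimension above two, and it fails by arbitrarily large factors.
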